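# Exponential Splitting Over Paths Achieves Optimal Traffic Engineering to Any Accuracy: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of a theorem of Xu, Chiang and Rexford. Suppose routers split traffic over paths in proportion to $e^{-\text{length}}$. Then, for any multi-commodity flow, one weight per link suffices to exceed none of its link loads by more than $\varepsilon$, and the weights can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. The proof uses no entropy program, duality theorem or optimality conditions. It shows that a certain potential is positive, and that raising the weight of an overloaded link lowers it by a fixed amount.

Our statement corrects the original wording in two places, and we justify both corrections. Exact optimality can be unattainable. Also, the per-link formula printed in the original is not exponential splitting over paths. Near-optimal weights exist for that formula too, but finding them is PPAD-hard.

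## 1. INTRODUCTION

In a link-state protocol, the operator assigns one weight to each link, and every router derives its forwarding decisions from these weights. Traffic engineering (TE) is the task of choosing the weights so that the link loads are good. The benchmark is an optimal multi-commodity flow, which has a separate variable for every link and destination. The main theorem of Xu, Chiang and Rexford [1, Theorem 1] says that efficiently computable weights meet this benchmark when traffic is split exponentially, a kind of splitting proposed in [3, 4].

### 1.1 Limitations of the Existing Proofs

The proof in [1] introduces Network Entropy Maximization (NEM), a program with one variable per path. It dualizes NEM, separates the dual by demand, solves each piece with the Karush-Kuhn-Tucker (KKT) conditions, and appeals to the convergence of a subgradient method. The journal version [2] and the two-weight variant [5] also go through NEM. The running time needs more than [1] supplies, because NEM has exponentially many variables and the convergence lemma gives no rate.

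General results on maximum-entropy distributions [6, 7] do give running times. However, they concern finite supports, and they need a target well inside the marginal polytope or a bound on its facet coefficients. Hop-by-hop forwarding produces infinitely many walks, and optimal loads typically lie on the boundary.

### 1.2 A Proof Using Only Link Weights

TE asks only that no link carry too much traffic, so there is no need to identify an optimal distribution over paths. We work with the weights alone. If a link is overloaded, raising its weight lowers a potential. Hence no link is overloaded when the potential is nearly minimal. Table 1 compares the two arguments.

| | Proof in [1] | This paper |
|---|---|---|
| Unknowns | Path fractions and two families of multipliers | *Link weights* |
| Existence of weights | NEM, duality, KKT, subgradient convergence | *Three elementary inequalities* |
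| Weight updates | No bound given | *$O(1/\varepsilon^2)$ for a given instance* |
| Time polynomial in $\log(1/\varepsilon)$ | Not derived | *One convex minimization over a box* |

**Table 1: The two proofs (this paper in *italics*)**

Several ingredients are borrowed. The potential is the dual function of NEM [1, 2], with the target loads raised by $\varepsilon$. Minimizing such a function by the ellipsoid method follows Singh and Vishnoi [6], and moving the target into the interior is discussed in [7]. Exponential sums over walks appear in traffic assignment [8, 9], and lengthening loaded links is familiar from flow algorithms [10]. Our contribution is the direct argument, in which one counting bound (Lemma 2) handles loops, the step size and the evaluation of the potential.

Read literally, Theorem 1 of [1] is false, since exact optimality fails on a triangle (Proposition 1). Moreover, its formula $\Gamma_X$ omits a factor. The rule described in the abstract of [1], derived in its equation (19), and adopted in [2] is splitting over *paths*. Theorem 1 below concerns that rule. Theorem 2, which we believe is new, shows that the printed formula admits near-optimal weights, but no polynomial-time algorithm for finding them unless every PPAD problem has one. We make no claim about the multi-scenario extension in [1].

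Sec. 2 fixes the model, and Sec. 3 states the theorem and the algorithm. The whole proof is in Sec. 4. Sec. 5 and Appendix A justify the two corrections and are not used in that proof. Sec. 6 concludes.

## 2. BACKGROUND ON OPTIMAL TE

### 2.1 Definitions of Optimality

The network is a directed graph with $n$ nodes and $m$ links, and link $\ell$ has capacity $c_\ell$. The demands $D(s,t)$, $s\ne t$, are scaled to sum to 1. All data are rational, and sums over $(s,t)$ range over positive demands. A *routing* is a multi-commodity flow that delivers the demands. We assume that some routing respects the capacities.

Optimal TE minimizes a convex function $\Phi$ of the link loads over such routings. Let $\Phi^*$ be the minimum. We take $\Phi$ to be nondecreasing in each load, as the necessary-capacity argument of [1] also requires. For running times, we assume that $\Phi$ is $\Lambda$-Lipschitz in the maximum norm, with $\Lambda$ part of the input, and that it is *evaluable*. This means that its value at a rational point can be computed to error $\delta$ in time polynomial in the input length and $\log(1/\delta)$. Both objectives of [1], maximum utilization and piecewise-linear link cost, qualify.

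### 2.2 Optimal TE Via Multi-Commodity Flow

The only outside result needed for Theorem 1 is the ellipsoid method [11, Chapters 4 and 6], and it is needed only for the running time.

**Fact 1.** An evaluable, $\Lambda$-Lipschitz convex function on a nonempty polytope given by rational inequalities can be minimized to additive error $\delta$, at a rational point of the polytope, in time polynomial in the input length, $\log\Lambda$ and $\log(1/\delta)$.

In particular, we can compute a routing that respects the capacities and costs at most $\Phi^*+\varepsilon$. Its load vector $\tilde c$ is the target for the weights.

## 3. OPTIMAL TE WITH LINK WEIGHTS

### 3.1 Exponential Splitting

Fix any rational $w_{\min}\ge\ln(2m)$. In Secs. 3 and 4, all weights are at least $w_{\min}$. Let $w(P)$ be the length of a walk $P$, and $d_u^t$ the shortest distance from $u$ to $t$. At most $m^k$ walks have $k$ links, so for every node $u$,

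$$\sum_{P\text{ a nonempty walk from }u}e^{-w(P)}\le\sum_{k\ge1}2^{-k}=1.\tag{1}$$

A *route* to $t$ is a walk that ends on first reaching $t$. Let $Z_u^t$ be the sum of $e^{-w(P)}$ over the routes from $u$ to $t$. Then

$$Z_t^t=1,\qquad Z_u^t=\sum_{(u,v)}e^{-w_{u,v}}Z_v^t\quad(u\ne t).\tag{2}$$

Under *exponential splitting*, router $u$ sends over link $(u,v)$ the fraction

$$e^{-w_{u,v}}Z_v^t\,/\,Z_u^t\tag{3}$$

of its traffic for $t$. This fraction depends only on the weights and the destination. The fractions telescope along a route, so a packet from $s$ follows route $P$ with probability $e^{-w(P)}/Z_s^t$. If $N_\ell$ is the number of times the packet crosses $\ell$, the load on $\ell$ is

$$f_\ell(w)=\sum_{s,t}D(s,t)\,\mathbb E_{s,t}[N_\ell].$$

### 3.2 Algorithm for Optimizing Link Weights

**Theorem 1.** *Given the load vector $\tilde c$ of any routing and $0<\varepsilon<1$, one can compute weights $w\ge w_{\min}$ under which exponential splitting (3) gives*

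$$f_\ell(w)\le\tilde c_\ell+2\varepsilon\quad\text{for every link }\ell,$$

*in time polynomial in the input length and $\log(1/\varepsilon)$. For $\Phi$ as in Sec. 2.1, one can therefore compute, in such time, weights that cost at most $\Phi^*+(2\Lambda+1)\varepsilon$ and exceed no capacity by more than $2\varepsilon$.*

Call $\ell$ *overloaded* if $f_\ell(w)>\tilde c_\ell+2\varepsilon$. The following procedure finds suitable weights.

> 1: Set every weight to $w_{\min}$
> 2: **while** some link $\ell$ is overloaded **do** $w_\ell\leftarrow w_\ell+\varepsilon/9$
> 3: Return $w$

**Algorithm 1:** Raise Overloaded Links

We show that it stops within $18B/\varepsilon^2$ steps, where $B=w_{\min}\sum_\ell(\tilde c_\ell+\varepsilon)$. Replacing the loop by one use of Fact 1 gives the running time in the theorem.

## 4. THEORETICAL FOUNDATIONS

### 4.1 Three Inequalities

Define the potential

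$$\Psi(w)=\sum_{s,t}D(s,t)\ln Z_s^t+\sum_\ell(\tilde c_\ell+\varepsilon)\,w_\ell .$$

**Lemma 1.** $\Psi(w)\ge\varepsilon\sum_\ell w_\ell$.

**Proof:** The routing with loads $\tilde c$ carries each unit of $D(s,t)$ over a distance of at least $d_s^t$. Hence

$$\sum_\ell\tilde c_\ell w_\ell\ge\sum_{s,t}D(s,t)\,d_s^t.\tag{4}$$

A shortest path is one term of $Z_s^t$, so $\ln Z_s^t\ge-d_s^t$. ■

**Lemma 2.** *For a packet starting at any node that can reach its destination, $\mathbb E[N_\ell]\le3$ and $\mathbb E[N_\ell^2]\le9$.*

**Proof:** Write $N=N_\ell$. Its moments are finite by the geometric decay in (1).

Take a route with two marked crossings of $\ell$. Cut out everything after the first mark, up to and including the second. This leaves a route with one marked crossing, and the removed piece is a nonempty walk from the head of $\ell$. The two pieces determine the original marked route, and their lengths add up to its length. Summing $e^{-w(P)}$ over all marked routes and applying (1) to the removed piece gives $\mathbb E\binom N2\le\mathbb E[N]$. Therefore

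$$\mathbb E[N]^2\le\mathbb E[N^2]=\mathbb E[N]+2\,\mathbb E\tbinom N2\le3\,\mathbb E[N],$$

and both bounds follow. ■

**Lemma 3.** *Raising the weight of an overloaded link by $\theta=\varepsilon/9$ lowers $\Psi$ by more than $\varepsilon^2/18$.*

**Proof:** Raising $w_\ell$ by $\theta$ multiplies $Z_s^t$ by $\mathbb E_{s,t}[e^{-\theta N_\ell}]$. We have $\ln y\le y-1$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. So by Lemma 2, the change in $\ln Z_s^t$ is at most $-\theta\,\mathbb E_{s,t}[N_\ell]+\frac92\theta^2$. The change in $\Psi$ is then at most

$$\theta\,(\tilde c_\ell+\varepsilon-f_\ell(w))+\tfrac92\theta^2<-\theta\varepsilon+\tfrac92\theta^2=-\varepsilon^2/18.\qquad■$$

By (1), $Z_s^t\le1$, so Algorithm 1 starts with $\Psi\le B$. By Lemma 1, $\Psi$ stays positive. By Lemma 3, the algorithm stops within $18B/\varepsilon^2$ steps. This proves that the weights exist.

### 4.2 Polynomial Running Time

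**Proof of Theorem 1:** If some weight exceeds $B/\varepsilon$, then $\Psi>B$ by Lemma 1. So the infimum of $\Psi$ over all $w\ge w_{\min}$ equals its infimum over the box $[w_{\min},B/\varepsilon]^m$. By Lemma 3, a point whose value is within $\varepsilon^2/18$ of this infimum has no overloaded link. Fact 1 finds such a point once we check its three hypotheses.

*Convex.* Each $\ln Z_s^t$ is the logarithm of a sum of exponentials of linear functions, so it is convex by Hölder's inequality.

*Lipschitz.* For any $\theta\ge0$, Jensen's inequality and Lemma 2 give $e^{-3\theta}\le\mathbb E[e^{-\theta N_\ell}]\le1$. So $\Psi$ is $(\tilde c_\ell+3)$-Lipschitz in $w_\ell$.

*Evaluable.* By Lemma 2, a packet at any node has at most $3m$ hops left in expectation. It therefore arrives within $6m$ hops with probability at least $1/2$. Forwarding is memoryless, so routes of at most $6mk$ links make up at least a fraction $1-2^{-k}$ of $Z_s^t$. Their sum is obtained by iterating (2) $6mk$ times, starting from zero at all nodes other than $t$. The iteration only adds and multiplies nonnegative numbers. Floating-point arithmetic with $k+O(\log(2mk))$ bits of mantissa and $O(\log(2mkB/\varepsilon))$ bits of exponent thus has relative error at most $2^{-k}$. This gives $\ln Z_s^t$, and hence $\Psi$, to error $O(2^{-k})$.

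For the last assertion, take $\tilde c$ from Sec. 2.2. Since $\Phi$ is nondecreasing and Lipschitz, $\Phi(f(w))\le\Phi(\tilde c)+2\Lambda\varepsilon$. ■

**Remark (simple paths).** Sec. 5 of [1] splits traffic over simple paths only, which amounts to conditioning our random route on being simple. The sum in (1) is at most $2me^{-w_{\min}}$. Cutting out the loop between the first two visits to a node, as in Lemma 2, shows that a route repeats some node with probability at most $2nme^{-w_{\min}}$. Conditioning raises no load by more than this amount. With $w_{\min}\ge\ln(2nm/\varepsilon)$, the same weights therefore serve the simple-path rule, with error $3\varepsilon$.

## 5. THE TWO CORRECTIONS

Let $h_{u,v}^t=w_{u,v}+d_v^t-d_u^t\ge0$ be the *gap* of a link. Equations (3) and (6) of [1] split traffic at $u$ in proportion to $\Gamma_X=e^{-h_{u,v}^t}$, so links to nodes that cannot reach $t$ get nothing. We call this the *printed rule*. Our rule (3) is instead proportional to $\Upsilon_v^te^{-h_{u,v}^t}$, where $\Upsilon_v^t=e^{d_v^t}Z_v^t$ is the factor restored in [2].

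The two rules differ. Suppose $s$ has three equally long routes to $t$, two of which start with the same link. Rule (3) gives that link $2/3$ of the traffic, and the printed rule gives it $1/2$.

### 5.1 Exact Optimality

**Proposition 1.** *There is a three-node network on which no weights minimize the maximum utilization exactly, under either rule.*

**Proof:** Take links $(s,a)$, $(a,t)$ and $(s,t)$ of capacity 1, with demand $1/3$ from the tail to the head of each. Direct routing has maximum utilization $1/3$. Links $(s,a)$ and $(a,t)$ need finite weights to carry their own demands. Both rules then send part of $D(s,t)$ through $a$, so the load on $(s,a)$ exceeds $1/3$. ■

### 5.2 Traffic Distribution with the Printed Rule

**Theorem 2.** *Under the printed rule:*

*(a) For the load vector $\tilde c$ of any routing and any $\varepsilon>0$, there are positive weights with $f_\ell(w)\le\tilde c_\ell+\varepsilon$ for every link $\ell$.*

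*(b) Finding such weights is PPAD-hard, even on acyclic networks with $1/\varepsilon$ polynomial in the network size. So is minimizing the maximum utilization to within such an $\varepsilon$.*

Part (b) is proved in Appendix A. Part (a) adapts the price-adjustment proof that market equilibria exist [12].

**Proof of (a):** Let all weights be at least $w_{\min}\ge\ln(2nm)$. At each hop some outgoing link has gap 0, so a link of gap $h$ is chosen with probability at most $e^{-h}$.

A hop that does not reduce the distance to $t$ has gap at least $w_{\min}$. At each step, such a hop has probability at most $me^{-w_{\min}}\le1/(2n)$. A packet at any node thus arrives within $n$ hops with probability at least $1/2$, and it makes at most $2n$ hops in expectation. So $f_\ell\le2n$. Since this tail bound is uniform and the splitting fractions are continuous, $f$ is continuous in $w$.

The length of a route is $d_s^t$ plus the sum of its gaps. The expected gap of a hop is at most $m/2$, because $he^{-h}\le1/2$. Together with (4), this gives

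$$\sum_\ell w_\ell\,(f_\ell(w)-\tilde c_\ell)\le nm .$$

For $K>0$, the continuous map $w\mapsto\big(w_{\min}+K(f_\ell(w)-\tilde c_\ell)^+\big)_\ell$ sends the box $[w_{\min},w_{\min}+2nK]^m$ into itself. By Brouwer's theorem it has a fixed point. There,

$$K\sum_\ell\big((f_\ell-\tilde c_\ell)^+\big)^2=\sum_\ell(w_\ell-w_{\min})(f_\ell-\tilde c_\ell)\le nm+w_{\min}\sum_\ell\tilde c_\ell .$$

The right side does not depend on $K$, so a large $K$ proves the claim. ■

## 6. CONCLUDING REMARKS

Exponential splitting over paths comes arbitrarily close to optimal TE because every overload offers a way to lower a positive potential. The potential is convex, so the weights can also be computed quickly. The factor $\Upsilon$ that separates [2] from [1] is not needed for near-optimal weights to exist. It is needed for computing them in polynomial time, unless PPAD is tractable.

# Appendix

## A Hardness of the Printed Rule

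We reduce from threshold games [13]. There are players $1,\dots,k$, and each player $i$ has a set $I(i)$ of at most two other players. A vector $z\in[0,1]^k$ is an *$\eta$-equilibrium* if, for every $i$,

- $z_i\le\eta$ whenever $\sum_{g\in I(i)}z_g>\frac12+\eta$, and
- $z_i\ge1-\eta$ whenever $\sum_{g\in I(i)}z_g<\frac12-\eta$.

Finding one is PPAD-hard for every fixed $\eta<1/6$ [14, Theorem 4.23]. We use $\eta=1/8$.

Write $\sigma(x)=1/(1+e^x)$. If a router has two next hops, and the shortest route through the first is longer by $x$, the printed rule gives the first a share $\sigma(x)$. We leave the demands unscaled until the end.

**The core.** A *switch* is a pair of parallel links, called side 0 and side 1. For $i=0,\dots,k$, join a node $v_i$ to a common node $t$ by $M$ switches in series, and set $D(v_i,t)=1$. For $i\ge1$, add a node $s_i$ with links to $v_i$ and to $t$, and set $D(s_i,t)=2/3$. Subdivide every link once, so that each link is the only directed path between its ends.

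We treat cycles as signed vectors indexed by links. Let $S_{ij}$ be side 1 minus side 0 of the $j$-th switch after $v_i$. Let $A_i$ be the route from $s_i$ through $v_i$ along sides 0, minus the direct route from $s_i$ to $t$. Each of these cycles has a link that lies in none of the others. Define the *relations*

$$R_{ij}=S_{ij}-S_{i1}\quad(i\ge0,\ j\ge2),$$

$$R_i=A_i-64\Big(2\sum_{g\in I(i)}(S_{g1}-S_{01})-S_{01}\Big)\quad(i\ge1).$$

**The clamps.** For each relation $R$ we add a gadget that forces $\langle w,R\rangle$ to be near zero. The core is connected when directions are ignored. So $R$ is the signed crossing count of a closed walk $u_0,\dots,u_p=u_0$ of polynomial length, which may cross links in either direction.

Add new nodes $o$, $a_r$ and $b_r$, for $r$ modulo $p$, and the links

$$(u_r,a_r),\quad(o,a_r),\quad(a_r,b_r),\quad(a_{r+1},b_r).$$

Add two demands of size $2H$ to each $b_r$. The first starts at the tail of the core link between $u_r$ and $u_{r+1}$, and the second starts at $o$. Each has exactly two routes, one through $a_r$ and one through $a_{r+1}$, and they separate at the source. The network is acyclic, and traffic for $t$ stays in the core.

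**The target.** Split every clamp demand evenly, send $D(s_i,t)$ directly, and send $1/3$ of $D(v_i,t)$ over side 1 of each of its switches. Let both $\tilde c$ and the capacities be the loads of this routing.

Let $\pi$ number the nodes in topological order. The sum $\sum_{(u,v)}(\pi(v)-\pi(u))f_{u,v}$ is the same for every routing. Hence the optimal maximum utilization is 1, and $f\le\tilde c+\varepsilon$ implies $|f_\ell-\tilde c_\ell|\le nm\varepsilon$ for every link.

Suppose now that $f(w)\le\tilde c+\varepsilon$. Write $\approx$ for equality up to $(\varepsilon+1/H)$ times a polynomial in $k$ and $M$. We take $M$ to be a large constant multiple of $k$. We then take $H$ and $1/\varepsilon$ to be polynomials in $k$, large enough that all such errors are below $1/M$.

**Step 1: a clamp shifts load along its relation.** Let the two demands for $b_r$ send $H+y_r$ and $H+y'_r$ through $a_r$. Link $(a_r,b_r)$ gives $y_r+y_r'\approx0$, and link $(o,a_r)$ gives $y'_r\approx y'_{r-1}$. So there is a number $y_R$ with $y_r\approx-y'_r\approx y_R$ for all $r$. The first demand puts $H-y_r$ on its core link if the walk crosses that link forward, and $H+y_r$ otherwise. Relative to the target, the clamp therefore changes the core loads by $\approx-y_RR$.

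Let $q_i$ be the share of $D(s_i,t)$ sent to $v_i$, with $q_0=0$, and let $x_{ij}=\langle w,S_{ij}\rangle$. The traffic for $t$ on side 1 of switch $(i,j)$ is

$$\varphi_{ij}=(1+\tfrac23q_i)\,\sigma(x_{ij}).$$

The core links are near their targets, so

$$\sum_{i\ge1}\tfrac23q_iA_i+\sum_{i,j}(\varphi_{ij}-\tfrac13)S_{ij}\approx\sum_Ry_RR.$$

Each cycle has a link of its own, so we may compare coefficients. This gives $y_{R_i}\approx\frac23q_i$ and $y_{R_{ij}}\approx\varphi_{ij}-\frac13$, so every $y_R$ is $O(1)$. Next, add the coefficients of $S_{i1},\dots,S_{iM}$. The relations $R_{ij}$ contribute zero, and each of the other $k$ relations contributes $O(1)$. Hence

$$\sum_{j=1}^M(\varphi_{ij}-\tfrac13)=O(k).\tag{5}$$

**Step 2: the weights obey the relations.** Every clamp demand splits in shares $\frac12+O(1/H)$, so its two routes have lengths $\approx$ equal. For each such demand, take the length through $a_r$ minus the length through $a_{r+1}$. Subtract this difference for the second demand from that for the first, and sum over $r$. The weights of all new links cancel, leaving $-\langle w,R\rangle$. Thus $\langle w,R\rangle\approx0$ for every relation.

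**Step 3: reading off an equilibrium.** By Step 2, $x_{ij}\approx x_{i1}$. Dividing (5) by $M$ then gives $(1+\frac23q_i)\,\sigma(x_{ij})=\frac13+O(k/M)$. With $z_i=\log_2(1+q_i)\in[0,1]$, this says

$$x_{ij}=(1+z_i)\ln2+O(k/M),\qquad z_0=0.$$

In particular every $x_{ij}$ is positive, so the shortest route from $v_i$ uses only sides 0. The printed rule therefore gives $q_i=\sigma(\langle w,A_i\rangle)$ for $i\ge1$. (This is the step that fails for rule (3).) From $\langle w,R_i\rangle\approx0$ we get

$$\langle w,A_i\rangle=64\ln2\,\Big(2\sum_{g\in I(i)}z_g-1\Big)+O(k/M),$$

and our choice of $M$ makes the last term at most 1 in absolute value.

If $\sum_{g\in I(i)}z_g>\frac12+\frac1{16}$, then $\langle w,A_i\rangle>4$, and so $z_i<\frac1{16}$. If the sum is below $\frac12-\frac1{16}$, then $\langle w,A_i\rangle<-4$, and so $z_i>\frac{15}{16}$. Thus $z$ is a $\frac1{16}$-equilibrium. Computing it from $w$ to accuracy $\frac1{32}$ gives a $\frac18$-equilibrium.

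Finally, the total demand and the capacities are polynomial in $k$. Scaling the demands to sum to 1, or measuring the error in maximum utilization, changes $\varepsilon$ only by a polynomial factor. This proves Theorem 2(b). ■

## REFERENCES

[1] D. Xu, M. Chiang, and J. Rexford, "Link-state routing can achieve optimal traffic engineering," manuscript, 2007.

[2] D. Xu, M. Chiang, and J. Rexford, "Link-state routing with hop-by-hop forwarding can achieve optimal traffic engineering," *IEEE/ACM Transactions on Networking*, vol. 19, no. 6, 2011. Preliminary version in *INFOCOM'08*.

[3] J. H. Fong, A. C. Gilbert, S. Kannan, and M. J. Strauss, "Better alternatives to OSPF routing," *Algorithmica*, vol. 43, pp. 113–131, 2005.

[4] D. Xu, M. Chiang, and J. Rexford, "DEFT: Distributed exponentially-weighted flow splitting," in *INFOCOM'07*, 2007.

[5] K. Xu, H. Liu, J. Liu, and M. Shen, "One more weight is enough: Toward the optimal traffic engineering with OSPF," arXiv:1011.5015, 2010.

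[6] M. Singh and N. K. Vishnoi, "Entropy, optimization and counting," in *STOC'14*, 2014. arXiv:1304.8108.

[7] D. Straszak and N. K. Vishnoi, "Maximum entropy distributions: Bit complexity and stability," in *COLT'19*, 2019. arXiv:1711.02036.

[8] T. Akamatsu, "Cyclic flows, Markov process and stochastic traffic assignment," *Transportation Research Part B*, vol. 30, no. 5, 1996.

[9] Yu. Nesterov, "Characteristic functions of directed graphs and applications to stochastic equilibrium problems," *Optimization and Engineering*, vol. 8, 2007.

[10] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM Journal on Computing*, vol. 37, no. 2, 2007.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] K. J. Arrow and F. H. Hahn, *General Competitive Analysis*. Holden-Day, 1971.

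[13] C. Papadimitriou and B. Peng, "Public goods games in directed networks," in *EC'21*, 2021. arXiv:2106.00718.

[14] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Tight inapproximability for PPAD," *Journal of the ACM*, 2024. arXiv:2209.15149.
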